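# Beyond Purity: Intrinsic Bounds for the Proportion of True Null Hypotheses in Symmetric Location Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric estimators of the proportion $\pi_0$ of true null hypotheses aim at the minimum of the $p$-value density. This minimum exceeds $\pi_0$ unless the alternative is pure, and it is generally estimated slowly. We ask what the $p$-values reveal about $\pi_0$ when they are only known to come from location tests with symmetric noise, the noise being unspecified.

For one-sided tests we characterize the concave distribution functions that can occur, and deduce an explicit sharp upper bound on $\pi_0$. This bound lies strictly below the minimum of the density whenever criticality occurs. If the tests share one noise and the alternatives one shift, it equals $\pi_0$, which we estimate from $m$ $p$-values at rate $m^{-1/2}$, without purity or smoothness. An associated plug-in procedure controls the False Discovery Rate for every $m$, and has the largest asymptotic power compatible with control of the False Discovery Proportion.

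For two-sided tests, which are impure, we find a sharp threshold on the signal strength above which $\pi_0$ is identifiable and estimable at rate $m^{-1/2}$. For weak signals, the number of two-sided $p$-values required exceeds every power of the inverse shift.

**Keywords:** Multiple testing, False Discovery Rate, proportion of true null hypotheses, purity, criticality, identifiability.

## Contents

1. Introduction
2. Background and notation
3. One-sided problems
4. Two-sided problems

Appendix: proofs

References

## 1. Introduction

Adaptive versions of the procedure of Benjamini and Hochberg (1995) gain power by estimating the fraction $\pi_0$ of true null hypotheses. Their input is a list of $p$-values, modeled as a sample from a non-increasing density $g=\pi_0+(1-\pi_0)g_1$. Two obstacles are known, one at each end of the unit interval:

1. **criticality**: if $g_1(0)<\infty$, small target levels yield no power;
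2. **impurity**: if $g_1(1)>0$, the usual target $\overline{\pi}_0=g(1)$ is larger than $\pi_0$.

Neuvial (2010, Proposition 13) showed that they occur together in one-sided symmetric location models, where $g_1(0)g_1(1)=1$ when $g_1(0)$ is finite. He concluded that, under criticality, $p$-values near 1 cannot give a consistent estimator of $\pi_0$.

The same identity also shows that small $p$-values carry information on the bias of the large ones. This raises the question studied here: *how much does the symmetric location structure alone reveal about $\pi_0$?*

### 1.1 Known bounds for the estimation of $\pi_0$

**Unrestricted or monotone alternatives.** Only $\overline\pi_0$ is identifiable (Genovese and Wasserman, 2004; Patra and Sen, 2016). Kernel estimators reach it at rates close to $m^{-k/(2k+1)}$ under regularity $k$, and plug-in procedures inherit these rates (Neuvial, 2010, 2013). Even under purity, the quadratic risk cannot be of parametric order unless $g_1$ vanishes on a set of positive measure (Nguyen and Matias, 2014). The min-Storey procedures of Gao and Roquain (2026) combine finite-sample error control with optimality among plug-in procedures for unrestricted alternatives. For monotone $g$, their target is again $\overline\pi_0$.

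**Location mixtures.** Fourier methods are consistent when the noise is known to be Gaussian (Jin, 2008). Unknown symmetric noise was treated by Bordes et al. (2006), Hunter et al. (2007) and Butucea and Vandekerkhove (2014). These methods need the statistics on the scale where the alternative is a translation, and conversion to $p$-values erases that scale.

**Shape restrictions.** Elliott et al. (2022) derived restrictions on $p$-value distributions with heterogeneous effects: monotonicity for general tests, and finer bounds for Gaussian statistics.

### 1.2 Symmetry, identifiability and power

We obtain the following answers, using the $p$-values only.

- For one-sided tests with varying noises and shifts, the sharp upper bound on $\pi_0$ is
$$\pi_0^\sharp=\inf_{0\le s<t\le1}\frac{2\left\{\mathbb E\left[(s-P)_++(P+t-1)_+\right]-st\right\}}{(t-s)^2},\tag{1}$$
where $P$ has density $g$. It determines the best attainable power.
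- For one-sided tests with a single noise and shift, $\pi_0^\sharp=\pi_0$, and we attain the minimax rate. This includes the Laplace model, where estimators of $g(1)$ are inconsistent, and the Gaussian model, where they are slow.
- For two-sided tests with a single noise and shift, identifiability has a sharp threshold. Gaussian shifts $\theta\ge2$ lie above it.

**Organization of the paper.** The models are defined in Section 2. Section 3 treats identification, estimation and selection for one-sided tests, and Section 4 treats two-sided tests. The main proofs are in the Appendix.

## 2. Background and notation

### 2.1 Model

**Testing one hypothesis.** A *noise* is a continuous, strictly increasing distribution function $F$ on $\mathbb R$ with $F(-x)=1-F(x)$. The statistic $X$ has distribution $F$ under the null hypothesis and $F(\cdot-\theta)$ under the alternative, with $\theta>0$. The one-sided $p$-value $P=F(-X)$ is uniform under the null. Under the alternative its distribution function is
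$$\Gamma(u)=F\left(F^{-1}(u)+\theta\right).\tag{2}$$
Let $\mathcal S$ be the set of increasing homeomorphisms $\Gamma$ of $[0,1]$ such that $\Gamma(u)>u$ on $(0,1)$ and $\Gamma^{-1}(u)=1-\Gamma(1-u)$.

**Lemma 1 (Symmetric location curves)** *The functions of the form (2) are exactly the elements of $\mathcal S$.*

The construction behind this lemma is the one used by Awan and Vadhan (2023) in differential privacy. For $\Gamma\in\mathcal S$, let $s^*$ solve $\Gamma(s^*)=1-s^*$, and set $d=1-2s^*=2F(\theta/2)-1$.

Let $\mathcal C$ be the closed convex hull of $\mathcal S$ in $L^1[0,1]$. It consists of the alternative distributions obtained when $(F,\theta)$ varies randomly from test to test, together with their weak limits.

**Testing several hypotheses.** The pairs $(P_i,Y_i)_{i\le m}$ are independent and identically distributed, with $\mathbb P(Y_i=0)=\pi_0\in(0,1)$. We write $\pi_1=1-\pi_0$. Given $Y_i=0$, the distribution function of $P_i$ is the identity $I$. Given $Y_i=1$, it is $G_1\ne I$. Thus $P_i$ has distribution function $G=\pi_0I+\pi_1G_1$. We assume throughout:

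**Condition 1 (Concavity)** *$G_1$ is continuous and concave, with $G_1(0)=0$.*

This holds in particular for mixtures of curves (2) with log-concave noise densities. We denote by $g$ the non-increasing density of $G$, and by $g(0)$ and $g(1)$ its limits at the endpoints. We consider two models:

- the **single-shift model**, in which $G_1=\Gamma\in\mathcal S$;
- the **mixed model**, in which $G_1\in\mathcal C$.

Let $\widehat G$ be the empirical distribution function and $D_m=\|\widehat G-G\|_\infty$. By Massart (1990), $D_m\le\varepsilon_m:=\sqrt{\ln(2/\delta)/(2m)}$ with probability at least $1-\delta$.

### 2.2 False Discovery Rate control and criticality

For a procedure with $R$ rejections, of which $V$ are false, let $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. Its power is $\Pi_m=(R-V)/(1\vee\sum_iY_i)$.

The procedure $\mathrm{BH}(a)$ rejects the $p$-values not exceeding
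$$\hat\tau(a)=\sup\{u\in[0,1]:u\le a\widehat G(u)\}.$$
It rejects everything if $a\in[1,\infty]$. For fixed $a$ it satisfies $\mathrm{FDR}\le\pi_0a$ (Benjamini and Hochberg, 1995).

Define $\tau(a)$ likewise from $G$, and let $\alpha^*=1/g(0)$ be the critical value of Chi (2007). Then $\tau(a)=0$ for $a<\alpha^*$ and $\tau(a)>0$ for $a>\alpha^*$. In both cases the concave function $aG-I$ is positive on $(0,\tau(a))$ and negative on $(\tau(a),1]$. Hence, by the Glivenko–Cantelli theorem, if $\hat a\to a\ne\alpha^*$ in probability, then $\mathrm{BH}(\hat a)$ satisfies
$$\hat\tau(\hat a)\to\tau(a),\qquad \Pi_m\to G_1(\tau(a))\qquad\text{in probability.}\tag{3}$$

## 3. One-sided problems

### 3.1 Which distributions can occur

For a distribution function $H$ on $[0,1]$ and $s,t\in[0,1]$, define
$$\Delta_H(s,t)=\int_0^sH+\int_{1-t}^1(1-H)-st=\mathbb E_H\left[(s-P)_++(P+t-1)_+\right]-st .$$
This quantity is affine in $H$. Direct calculation gives $\Delta_H(s,t)=\Delta_H(1-t,1-s)$, as well as
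$$\Delta_I(s,t)=\tfrac12(t-s)^2,\qquad|\Delta_H-\Delta_{H'}|\le\|H-H'\|_1.\tag{4}$$
For $\Gamma\in\mathcal S$, symmetry gives $\Delta_\Gamma(s,t)=\int_0^s\Gamma+\int_0^t\Gamma^{-1}-st$. Young's inequality and its equality case therefore yield the following.

**Lemma 2 (Young's inequality for $p$-values)** *If $G_1\in\mathcal C$, then $\Delta_{G_1}\ge0$. If $\Gamma\in\mathcal S$, then $\Delta_\Gamma(s,t)=0$ if and only if $t=\Gamma(s)$.*

Under concavity there is no other constraint.

**Theorem 3 (Distributions of one-sided $p$-values)** *A distribution function $G_1$ satisfying Condition 1 belongs to $\mathcal C$ if and only if $\Delta_{G_1}(s,t)\ge0$ for all $0\le s<t\le1$.*

Applied to $1-G_1$, the inequalities $\Delta_{G_1}\geq 0$ are a continuous form of the Erdős–Gallai conditions on the degrees of a graph. Related descriptions of convex hulls and marginals are due to Koren (1973), Gutmann et al. (1991) and Yang and Yang (2025). Our proof uses a fixed point similar to that of Chatterjee et al. (2011). The additional requirement here is that all shifts be positive, and the theorem shows that it adds no constraint under concavity.

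### 3.2 The intrinsic bound, purity and criticality

By (4),
$$\frac{2\Delta_G(s,t)}{(t-s)^2}=\pi_0+\pi_1\frac{2\Delta_{G_1}(s,t)}{(t-s)^2}.\tag{5}$$
Each pair $s<t$ thus gives an upper bound on $\pi_0$, and $\pi_0^\sharp$ in (1) is their infimum. The pair $(0,1)$ gives the bound $2\,\mathbb E P$ of Pounds and Cheng (2006). Pairs with $s=0$ give weighted averages of the bounds of Storey (2002), and cannot go below $\overline\pi_0$.

**Theorem 4 (Sharp bound on $\pi_0$)** *In the mixed model, $\pi_0\le\pi_0^\sharp\le\overline\pi_0$. The set of null proportions compatible with a given $G$ is exactly $(0,\pi_0^\sharp]$.*

**Proposition 5 (Position of the bound)**

1. *In the single-shift model, $\pi_0$ is identifiable, and*
$$\pi_0=\pi_0^\sharp=\min_{0\le s<1/2}\frac{2\left\{\mathbb E|P-s|-s(1-s)\right\}}{(1-2s)^2}.$$
2. *In the mixed model, if $g(0)<\infty$, then $g(0)g(1)\ge1$ and*
$$\pi_0^\sharp\le\overline\pi_0-\frac{(1-\overline\pi_0)^2}{g(0)+\overline\pi_0-2}<\overline\pi_0.$$
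3. *Suppose all tests share a noise with density bounded by $K$, and the shifts have mean $\bar\theta$ and variance $v$. Then*
$$\pi_0^\sharp-\pi_0\le \frac{2\pi_1K^2v}{(2F(\bar\theta/2)-1)^2}.$$

Criticality therefore has two consequences. It forces impurity, and it guarantees that $\overline\pi_0$ can be improved upon.

### 3.3 Estimation of $\pi_0$

As in Genovese and Wasserman (2004), we turn a confidence band for $G$ into a confidence bound for $\pi_0$. Let $\hat\pi_{0,\delta}$ be the projection on $[0,1]$ of
$$\inf_{s<t}\frac{2\{\Delta_{\widehat G}(s,t)+\varepsilon_m\}}{(t-s)^2}.$$

**Theorem 6 (Confidence bound and minimax rate)**

1. *In the mixed model, with probability at least $1-\delta$,*
$$\pi_0^\sharp\le\hat\pi_{0,\delta}\le\inf_{s<t}\frac{2\Delta_G(s,t)+4\varepsilon_m}{(t-s)^2}.$$
*In the single-shift model this gives $\pi_0\le\hat\pi_{0,\delta}\le\pi_0+4\varepsilon_m/d^2$.*
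2. *There is a universal $c>0$ with the following property. For every $m$, every $\theta\in(0,1]$ and every estimator, there is a model with standard Gaussian noise and a shift in $[\theta,2\theta]$ in which the error is at least $\frac18\min\{1,1/(\sqrt m\,\theta^2)\}$ with probability at least $c$.*

In these Gaussian models $d$ is of order $\theta$. The rate $1/(\sqrt m\,d^2)$, obtained for all noises at once, thus cannot be improved even if the noise is known to be Gaussian.

Proposition 5 also suggests an estimator with no tuning parameter. Let $\tilde\pi_0$ be the projection on $[0,1]$ of $\inf_{s<1/2}2\Delta_{\widehat G}(s,1-s)/(1-2s)^2$.

**Theorem 7 (Asymptotic distributions)** *In the single-shift model, let $\psi=2|P_1-s^*|/d^2$. Then*
$$\sqrt m\,(\tilde\pi_0-\pi_0)\rightsquigarrow\mathcal N(0,\operatorname{Var}\psi).$$
*If $\pi_0\alpha^*<\alpha<\pi_0$ and $\tau=\tau(\alpha/\pi_0)$, then $\mathrm{BH}(\alpha/\tilde\pi_0)$ satisfies*
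$$\sqrt m\,(\mathrm{FDP}-\alpha)\rightsquigarrow\mathcal N\left(0,\ \frac{\alpha^2}{\pi_0^2}\operatorname{Var}\left[\frac{\mathbf 1\{Y_1=0,P_1\le\tau\}}{\tau}-\psi\right]\right).$$

For comparison, the FDP of the kernel plug-in procedures of Neuvial (2010, Corollary 22) converges to $\alpha\pi_0/\overline\pi_0$, at a non-parametric rate.

### 3.4 FDR control and optimal power

**Theorem 8 (Intrinsic bound for the selection problem)** *Consider the mixed model, with $\alpha\in(0,1)$ and $\tau^\sharp=\tau(\alpha/\pi_0^\sharp)$.*

1. *For every $m$ and $\delta\in(0,\alpha)$, the procedure $\mathrm{BH}((\alpha-\delta)/\hat\pi_{0,\delta})$ has $\mathrm{FDR}\le\alpha$.*
2. *If $\delta=1/m$ and $\alpha\ne\pi_0^\sharp\alpha^*$, its power converges in probability to $G_1(\tau^\sharp)$.*
3. *Take any sequence of procedures based on the $p$-values such that $\mathbb P(\mathrm{FDP}>\alpha+\eta)\to0$ for all $\eta>0$, at every point of the mixed model. Then $\Pi_m\le G_1(\tau^\sharp)+o_P(1)$.*

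Item 3 is not restricted to plug-in or thresholding procedures. The attainable critical value is therefore $\pi_0^\sharp\alpha^*$. In the single-shift model, the asymptotic power is that of the oracle $\mathrm{BH}(\alpha/\pi_0)$.

**Numerical example with Laplace noise.** Take $\theta=2$ and $\pi_0=1/2$. Then $\pi_0\alpha^*\approx0.119$ and $\overline\pi_0\alpha^*\approx0.135$. At level $\alpha=0.125$, every plug-in procedure whose estimator has a limit of at least $\overline\pi_0$ has asymptotic power 0. The procedure of Theorem 8 has asymptotic power at least $1/2$, because $\Gamma$ is linear until it reaches $1/2$.

## 4. Two-sided problems

We now work in the single-shift model and observe only $P_i^\pm=2\min(P_i,1-P_i)$. Condition 1 still refers to the one-sided curve $\Gamma$. The distribution function of $P^\pm$ is given by
$$G^\pm(2u)=2u+\pi_1\left\{\Gamma(u)+\Gamma^{-1}(u)-2u\right\},\qquad 0\le u\le\tfrac12.\tag{6}$$
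These problems are generally impure. For Gaussian noise, the minimum of the density exceeds $\pi_0$ by $\pi_1e^{-\theta^2/2}$ (Neuvial, 2010, Propositions 14 and 24).

### 4.1 A variational principle

The function $\Delta_G$ can no longer be read from the data, but its diagonal can. With $\rho(x)=\min(x,1-x)$,
$$U(x):=\Delta_G(x,x)=\int_0^{\rho(x)}G^\pm(2u)\,du-\rho(x)^2.\tag{7}$$
We will add Young's inequalities along a sequence, so that the unobserved terms cancel.

A *chain* is a non-decreasing sequence $z=(z_n)_{n\in\mathbb Z}$ with limits 0 and 1 such that $\|z\|:=\sum_n\rho(z_n)<\infty$. Let $L(z)=\sum_n(z_{n+1}-z_n)^2$. An *orbit* is a sequence in $(0,1)$ with $z_{n+1}=\Gamma(z_n)$ for all $n\in\mathbb Z$.

**Proposition 9 (Orbits are minimizers)** *Every orbit is a chain, and it minimizes $\sum_nU(z_n)+\frac{\pi_1}2L(z)$ over all chains.*

This functional is the energy of a Frenkel–Kontorova chain (Braun and Kivshar, 2004), with $\pi_1$ as coupling constant. The proposition is an instance of the classical fact that orbits on an invariant graph of a twist map minimize the action.

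### 4.2 A sharp threshold for identifiability

We measure the strength of the signal by
$$\Lambda(\Gamma)=\sup_{z\text{ orbit}}L(z)=\sup_x\sum_n\left\{F(x+(n+1)\theta)-F(x+n\theta)\right\}^2.$$
This is the largest probability that two independent draws of the noise fall in the same cell of a grid of mesh $\theta$.

Let $\lambda(\Gamma)$ be the value of $L$ on the orbit through $1/2$. On each side of $1/2$, the increments of this orbit are positive and sum to $1/2$. Hence $\lambda(\Gamma)<1/2$.

**Theorem 10 (Identifiability from two-sided $p$-values)**

1. *If $(\pi_0,\Gamma)$ and $(\pi_0',\Gamma')$ give the same $G^\pm$ and $\pi_0<\pi_0'$, then $\Lambda(\Gamma)\le\lambda(\Gamma')<1/2$.*
2. *For $\ell\in(0,1)$, the proportion $\pi_0$ is identifiable on the class $\{\Lambda\ge\ell\}$ if and only if $\ell\ge1/2$.*

The proof of item 2 uses piecewise quadratic functions $U$, a classical solvable case of the Frenkel–Kontorova model.

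Since $\Lambda\ge d^2$, the threshold is exceeded whenever $d>1/\sqrt2$. This covers Laplace noise with $\theta\ge2.5$. For Gaussian noise with $\theta\ge2$, we have $q=\Phi(-\theta/2)\le0.159$ and $q'=\Phi(-3\theta/2)\le0.0014$. The three central cells then give
$$\Lambda\ge(1-2q)^2+2(q-q')^2>0.51.$$

### 4.3 Estimation of $\pi_0$

Define $\widehat U$ by (7), with the empirical distribution function $\widehat G^\pm$ in place of $G^\pm$. Fix $\ell\ge1/2$. Let $1-\hat\pi_0^\pm$ be the smallest maximizer on $[0,1]$ of the concave function
$$\widehat M(\kappa)=\inf_{\|z\|\le3/2}\left\{\sum_n\widehat U(z_n)+\frac\kappa2\left(L(z)-\ell\right)\right\}.$$

**Theorem 11 (Parametric rate above the threshold)** *If $\Lambda>\ell$, then with probability at least $1-\delta$,*
$$|\hat\pi_0^\pm-\pi_0|\le\frac{6\,\varepsilon_m}{\min(\Lambda-\ell,\ \ell-\lambda)}.$$
*Suppose also that $G^\pm$ is concave with critical value $\alpha^*$, and that $\pi_0\alpha^*<\alpha<\pi_0$. Then $\mathrm{BH}(\alpha/\hat\pi_0^\pm)$, applied to the two-sided $p$-values, has $\mathrm{FDP}=\alpha+O_P(m^{-1/2})$.*

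The choice $\ell=1/2$ works at every model above the threshold. The choice $\ell=(1+\eta)/2$ gives the uniform bound $12\varepsilon_m/\eta$ on $\{\Lambda\ge1/2+\eta\}$.

### 4.4 Weak signals

**Theorem 12 (No polynomial sample size suffices)** *Fix distinct $\pi_0,\pi_0'\in(0,1)$ and an integer $N\geq 1$, and let $r=\sqrt{\pi_1/\pi_1'}$. For all small $\theta$, there is a noise with smooth log-concave density such that the following two models have two-sided $p$-value distributions at total variation distance $O(\theta^N)$:*

- *this noise, with shift $r\theta$ and null proportion $\pi_0'$;*
- *standard Gaussian noise, with shift $\theta$ and null proportion $\pi_0$.*

*In both models $d$ is of order $\theta$.*

Take $\theta=m^{-\beta}$ with any $\beta>0$, and $N>1/\beta$. The two models cannot be distinguished from $m$ two-sided $p$-values, so no estimator is consistent in both. With one-sided $p$-values, Theorem 6 gives consistency in both as soon as $\beta<1/4$. The mechanism is familiar from near-identity area-preserving maps, whose separatrices split by an amount smaller than every power of the step (Fontich and Simó, 1990).

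### 4.5 Practical implications

When the noise is unspecified and effects are weak, the signs of the statistics should be kept, since discarding them has a super-polynomial cost. The one-sided procedure of Theorem 8 remains valid when noises and shifts vary, whereas Theorem 11 requires a single shift.

The bound $\pi_0^\sharp$ is sharp for the closed class $\mathcal C$. It remains valid on smaller classes, such as mixtures with a common noise, but we do not claim sharpness there. Student statistics do not form a location model and are not covered. By (4), if $G_1$ is within $\eta$ of $\mathcal C$ in $L^1$, the bound (5) is still at least $\pi_0-2\eta/(t-s)^2$. Finally, Theorem 10 concerns classes of models, and does not decide whether a particular model with $\Lambda<1/2$ is identifiable.

# Appendix: proofs

## Appendix A. Proofs of section 2

**Proof of Lemma 1.** If $\Gamma$ is given by (2), then $\Gamma^{-1}(u)=F(F^{-1}(u)-\theta)=1-\Gamma(1-u)$, so $\Gamma\in\mathcal S$.

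Conversely, let $\Gamma\in\mathcal S$. Take $F$ affine on $[-1/2,1/2]$, from $s^*$ to $1-s^*$, and extend it by $F(x+n)=\Gamma^n(F(x))$ for $n\in\mathbb Z$. This function is continuous and strictly increasing. Its limits are fixed points of $\Gamma$, hence 0 and 1. It is symmetric because $\Gamma^{-n}(1-u)=1-\Gamma^n(u)$. It satisfies (2) with $\theta=1$. ∎

## Appendix B. Proofs of section 3

### Identification

**Proof of Theorem 3.** Necessity is Lemma 2. For sufficiency, write $\Delta=\Delta_{G_1}$ and $f=1-G_1$, and let $T=\{(u,v)\in[0,1)^2:u+v\le1\}$.

*Step 1: an integrated inequality.* By continuity, $\Delta(t,t)\ge0$. Concavity gives $G_1\ge I$, so for $s\ge t$,
$$\Delta(s,t)=\Delta(t,t)+\int_t^s(G_1(u)-t)\,du\ge\tfrac12(s-t)^2.$$
Hence, for all $s,t$,
$$\int_0^sf-\int_{1-t}^1f=s(1-t)-\Delta(s,t)\le s(1-t)-\tfrac12(s-t)_+^2 .$$
The right-hand side is the area of $T\cap([0,s]\times[0,1-t])$.

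Let $b$ be bounded and non-increasing on $[0,1)$. For $c\in\mathbb R$, choose $s,t$ so that $\{b>c\}=[0,s]$ and $\{b\le-c\}=[1-t,1]$, up to endpoints. We integrate the last inequality over $c$, using
$$\int(\mathbf 1_{x>c}-\mathbf 1_{x\le-c})\,dc=2x,\qquad\int\mathbf 1_{x>c}\mathbf 1_{y>-c}\,dc=(x+y)_+.$$
This gives
$$\int_0^1bf\le\frac12\iint_T\left(b(u)+b(v)\right)_+du\,dv.\tag{8}$$

*Step 2: a fixed point.* Let $\sigma(x)=\min(1,x_+)$ and $\varepsilon>0$. For $b$ as above, define $\mathcal Kb(u)$ as the solution $y$ of
$$\varepsilon y+\frac1{1-u}\int_0^{1-u}\sigma(y+b(v))\,dv=\frac{f(u)}{1-u}.$$
As a function of $y$, the left-hand side is an increasing bijection of $\mathbb R$. It is non-decreasing in $u$, because it averages a non-increasing function over $[0,1-u]$. The right-hand side lies in $[0,1]$ and is non-increasing in $u$, by concavity. Therefore $\mathcal Kb$ is non-increasing, and $|\mathcal Kb|\le1/\varepsilon$.

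Suppose $\|b-b'\|_\infty\le\eta$ and $e=\mathcal Kb(u)-\mathcal Kb'(u)>0$. Subtracting the two equations gives $\varepsilon e\le(\eta-e)_+$, so $e\le\eta/(1+\varepsilon)$. Thus $\mathcal K$ is a contraction of the complete space of bounded non-increasing functions. Its fixed point $b$ satisfies
$$f(u)-f_\varepsilon(u)=\varepsilon(1-u)b(u),\qquad f_\varepsilon(u):=\int_0^{1-u}\sigma(b(u)+b(v))\,dv.$$

*Step 3: convergence.* By symmetry,
$$\int bf_\varepsilon=\frac12\iint_T(b(u)+b(v))\,\sigma(b(u)+b(v))\,du\,dv.$$
Since $x_+-x\sigma(x)\le1/4$, inequality (8) gives
$$\varepsilon\int(1-u)b(u)^2\,du=\int b\,(f-f_\varepsilon)\le\frac1{16}.$$
Hence $\|f-f_\varepsilon\|_2^2\le\varepsilon/16$. It remains to show that $1-f_\varepsilon\in\mathcal C$.

*Step 4: level sets.* Let $A_c=\{(u,v)\in T:b(u)+b(v)>c\}$, and let $a_c(u)$ be the length of its section at $u$. Then $f_\varepsilon=\int_0^1a_c\,dc$, so it suffices to prove that $1-a_c\in\mathcal C$.

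The set $A_c$ is symmetric, and stable under decreasing either coordinate. Up to a null set, it is therefore $\{u+v<h(u-v)\}$, where $h$ is even and 1-Lipschitz on $[-1,1]$, with $|w|\le h(w)\le1$. For $\eta\in(0,1)$, put
$$h_\eta(w)=(1-\eta)h(w)+\eta(1+|w|)/2.$$
This function is even and has Lipschitz constant below 1. It equals 1 at $\pm1$ and is smaller than 1 in between. So the curve $u+v=h_\eta(u-v)$ is the graph of a continuous decreasing involution of $[0,1]$, lying strictly below $v=1-u$ on $(0,1)$. Writing this involution as $1-\Gamma_\eta$, we have $\Gamma_\eta\in\mathcal S$.

As $\eta\to0$, $h_\eta\to h$ uniformly, so $\Gamma_\eta\to1-a_c$ in $L^1$. ∎

**Proof of Theorem 4.** By (5) and Lemma 2, any compatible null proportion is at most $\pi_0^\sharp$. Taking $s=0$ and $t\to0$ gives $\pi_0^\sharp\le g(1)$, and $g(1)<1$ because $G\ne I$.

Let $0<p\le\pi_0^\sharp$ and $H=(G-pI)/(1-p)$. Since $p\le g(1)$, $H$ is a distribution function satisfying Condition 1, and $H\neq I$. For $s<t$,
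$$(1-p)\Delta_H(s,t)=\Delta_G(s,t)-\tfrac p2(t-s)^2\ge0.$$
By Theorem 3, $H\in\mathcal C$. ∎

**Proof of Proposition 5.**

1. Use (5) and Lemma 2 at $(s^*,1-s^*)$, and note that $\Delta_G(s,1-s)=\mathbb E|P-s|-s(1-s)$.

2. For $s,t\ge0$, as $h\to0$,
$$2h^{-2}\Delta_G(hs,ht)\to Q(s,t):=g(0)s^2+g(1)t^2-2st.$$
Thus $Q\ge0$, and $Q(1,g(0))\ge0$ gives $g(0)g(1)\ge1$. Put $A=g(0)-1$ and $B=1-g(1)$, which are both positive. The inequality of arithmetic and geometric means gives $A>B$. Therefore
$$\pi_0^\sharp\le\frac{Q(B,A)}{(A-B)^2}=g(1)-\frac{B^2}{A-B}.$$

3. Take $s=F(-\bar\theta/2)$ and $t=F(\bar\theta/2)$. For the curve $\Gamma$ with shift $\theta$,
$$\Delta_\Gamma(s,t)=\int_{\Gamma^{-1}(t)}^s(\Gamma(u)-t)\,du\le|\Gamma(s)-t|\,|s-\Gamma^{-1}(t)|\le K^2(\theta-\bar\theta)^2.$$
Average over $\theta$ and apply (5). ∎

### Estimation and selection

**Proof of Theorem 6.**

1. On the event $D_m\le\varepsilon_m$, (4) gives $\Delta_G\le\Delta_{\widehat G}+\varepsilon_m\le\Delta_G+2\varepsilon_m$. This proves the first claim. For the second, take $(s,t)=(s^*,1-s^*)$.

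2. Let $\eta=\min\{1,1/(\sqrt m\,\theta^2)\}$. Compare the model with $\pi_1=1/2$ and shift $\theta$ to the model with $\pi_1'=1/(2+2\eta)$ and shift $(1+\eta)\theta$. Their null proportions differ by at least $\eta/4$.

   In the first model, the density of $X$ is at least half the standard Gaussian density. Expanding the difference of the two densities in Hermite polynomials, and using $(1+\eta)^{k-1}-1\le2^{k-1}\eta$, we obtain
$$\chi^2\le\frac12\sum_{k\ge2}\frac{\theta^{2k}\{(1+\eta)^{k-1}-1\}^2}{k!}\le\frac{\theta^4\eta^2}2\sum_{k\ge2}\frac{4^{k-1}}{k!}\le\frac7m.$$
   The Kullback–Leibler divergence between the two samples is thus at most 7. Every test between them errs with probability at least $e^{-7}/4$ under one of the models (Tsybakov, 2009, Theorem 2.2). ∎

**Proof of Theorem 7.** Let $W(s)=(\Delta_{\widehat G}-\Delta_G)(s,1-s)$. Then $|W|\le D_m$, the function $W$ is $2D_m$-Lipschitz, and $D_m=O_P(m^{-1/2})$. The criterion defining $\tilde\pi_0$ equals
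$$\pi_0+\frac{2\{\pi_1\Delta_\Gamma(s,1-s)+W(s)\}}{(1-2s)^2}.$$
The function $\Delta_\Gamma(s,1-s)$ is continuous and non-negative on $[0,1/2]$, and vanishes only at $s^*$.

Fix a small $\eta>0$. With probability tending to one, the infimum can be restricted to $|s-s^*|\le\eta$. There the criterion is at least $\pi_0+2W(s^*)/d^2-C\eta D_m$, where $C$ depends only on $d$. At $s^*$ it equals $\pi_0+2W(s^*)/d^2$. Since $\eta$ is arbitrary,
$$\tilde\pi_0-\pi_0=2W(s^*)/d^2+o_P(m^{-1/2}).$$
The leading term is the centered empirical mean of $2|P_i-s^*|/d^2$. This proves the first claim.

Let $\widehat G_0(u)=m^{-1}\sum_i\mathbf 1\{Y_i=0,P_i\le u\}$. By (3), the threshold $\hat\tau$ converges to $\tau>0$. When $\tilde\pi_0>\alpha$ and $\hat\tau>0$, we have $R/m=\tilde\pi_0\hat\tau/\alpha$, so
$$\mathrm{FDP}-\alpha=\frac\alpha{\tilde\pi_0}\left\{\frac{\widehat G_0(\hat\tau)-\pi_0\hat\tau}{\hat\tau}-(\tilde\pi_0-\pi_0)\right\}.\tag{9}$$
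By Donsker's theorem, replacing $\hat\tau$ by $\tau$ changes this expression by $o_P(m^{-1/2})$. The central limit theorem concludes the proof. ∎

**Proof of Theorem 8.** We use local false discovery rates, as in Sun and Cai (2007). Given the $p$-values, the $Y_i$ are independent, and $Y_i=0$ has probability $\pi_0/g(P_i)$. This probability is non-decreasing in $P_i$.

1. Given the $p$-values, the expected FDP incurred by rejecting the $k$ smallest is the mean of $\pi_0/g$ over them, and is 0 for $k=0$. It is non-decreasing in $k$. On the event $\hat\pi_{0,\delta}\ge\pi_0$, our procedure makes no more rejections than $\mathrm{BH}((\alpha-\delta)/\pi_0)$, whose FDR is at most $\alpha-\delta$. The complementary event contributes at most $\delta$.

2. Theorem 6 gives $\hat\pi_{0,1/m}\to\pi_0^\sharp$ in probability. Apply (3).

3. We may assume $\tau^\sharp<1$. Fix $u\in(\tau^\sharp,1)$, so that $\pi_0^\sharp u/G(u)>\alpha$, and let $E_m=\{R\ge m\widehat G(u)\}$. The probability of $E_m$ depends only on $G$. By Theorem 4, we may compute it at a point of the mixed model with null proportion $\pi_0^\sharp$. There,
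$$V=\sum_{i\text{ rejected}}\pi_0^\sharp/g(P_i)+O_P(\sqrt m).$$
   On $E_m$, the mean of $\pi_0^\sharp/g$ over the rejected $p$-values is at least its mean over $\{P_i\le u\}$. The latter converges to $\pi_0^\sharp u/G(u)>\alpha$. Control of the FDP therefore forces $\mathbb P(E_m)\to0$.

   Return to the true parameters. Outside $E_m$, monotonicity of $g$ gives
$$R-V\le\sum_{P_i\le u}\left(1-\frac{\pi_0}{g(P_i)}\right)+O_P(\sqrt m)=m\pi_1G_1(u)+o_P(m).$$
   Let $u$ decrease to $\tau^\sharp$. ∎

## Appendix C. Proofs of section 4

**Lemma 13 (Size of orbits)** *In the single-shift model, every orbit is a chain. If $\Lambda>1/2$, every orbit satisfies $\|z\|\le3/2$.*

**Proof.** The function $\Gamma^{-1}$ is convex and maps $1-s^*$ to $s^*$. So $\Gamma^{-1}(u)\le qu$ on $[0,1/2]$, with $q=s^*/(1-s^*)<1$. Summing a geometric series on each side of $1/2$, and using symmetry, gives $\|z\|\le1/(1-q)$.

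The concave function $\Gamma-I$ takes the same value at $u$ and at $1-\Gamma(u)$, and $s^*$ lies between these two points. Its maximum is therefore $d$. All increments of an orbit are thus at most $d$, whence $\Lambda\le d$. If $\Lambda>1/2$, then $s^*<1/4$ and $q<1/3$. ∎

**Proof of Proposition 9.** By (4), $U(x)=\pi_1\Delta_\Gamma(x,x)$. Put $B(x)=\frac{\pi_1}2\int_0^x(\Gamma-\Gamma^{-1})$. Expanding both sides shows that
$$\pi_1\Delta_\Gamma(s,t)=\frac{U(s)+U(t)}2+\frac{\pi_1}2(t-s)^2-\{B(t)-B(s)\}.$$
Since $|U|\le\rho$, we may sum this identity along a chain:
$$\sum_nU(z_n)+\frac{\pi_1}2L(z)=B(1)+\pi_1\sum_n\Delta_\Gamma(z_n,z_{n+1}).$$
By Lemma 2, the last sum is non-negative and vanishes on orbits. Orbits are chains by Lemma 13. ∎

**Proof of Theorem 10.**

1. The two models share the function $U$. Let $z$ be any orbit of $\Gamma$, and let $z'$ be the orbit of $\Gamma'$ through $1/2$. Proposition 9, applied in each model, gives
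$$\frac{\pi_1}2\{L(z)-L(z')\}\le\sum_nU(z'_n)-\sum_nU(z_n)\le\frac{\pi_1'}2\{L(z)-L(z')\}.$$
   Since $\pi_1>\pi_1'$, we conclude that $L(z)\le L(z')=\lambda(\Gamma')$.

2. Item 1 gives identifiability for $\ell\ge1/2$. For the converse, let $a\in(0,1/2)$, and define two piecewise linear curves by their vertices:
$$\Gamma_1:\ (0,0),\ (a,1-a),\ (1,1);\qquad\Gamma_2:\ (0,0),\ (a,\tfrac12),\ (\tfrac12,1-a),\ (1,1).$$
   Both are concave and belong to $\mathcal S$. On $[0,1/2]$, each function $\Gamma_j+\Gamma_j^{-1}-2I$ vanishes at the endpoints and is affine on either side of $a$. Its value at $a$ is $(1-2a)^2/(1-a)$ for $j=1$, and $(1-2a)^2/2$ for $j=2$.

   By (6), the curve $\Gamma_2$ with alternative proportion $\pi_1$ and the curve $\Gamma_1$ with alternative proportion $(1-a)\pi_1/2$ give the same $G^\pm$. The orbits through $a$ show that $\Lambda(\Gamma_1)\ge(1-2a)^2$ and $\Lambda(\Gamma_2)\ge(1-2a)^2/2$. Both exceed any given $\ell<1/2$ when $a$ is small. ∎

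**Proof of Theorem 11.** Define $M$ like $\widehat M$, with $U$ in place of $\widehat U$. Let $D=\|\widehat G^\pm-G^\pm\|_\infty$. By (7), $|\widehat U-U|\le D\rho$, so $|\widehat M-M|\le3D/2$.

By Proposition 9 and Lemma 13, every orbit $z$ attains the infimum defining $M(\pi_1)$. Hence
$$M(\kappa)\le M(\pi_1)+\tfrac12(\kappa-\pi_1)(L(z)-\ell).$$
For $\kappa>\pi_1$, use the orbit through $1/2$. For $\kappa<\pi_1$, let $L(z)$ approach $\Lambda$. With $\gamma=\min(\Lambda-\ell,\ell-\lambda)$, this gives
$$M(\kappa)\le M(\pi_1)-\tfrac\gamma2|\kappa-\pi_1|.$$
A maximizer $\hat\kappa$ of $\widehat M$ satisfies $M(\hat\kappa)\ge M(\pi_1)-3D$. Therefore $|\hat\kappa-\pi_1|\le6D/\gamma$, and Massart's inequality gives the first claim. The second follows from (3) and (9), applied to the two-sided $p$-values. ∎

**Proof of Theorem 12.** Let $\phi=\Phi'$. Constants may depend on $N$ and $r$.

*Step 1: matching Taylor coefficients.* For odd polynomials $p_1,\dots,p_N$, put $h(x)=x+\sum_{k\le N}\theta^{2k}p_k(x)$ and
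$$\begin{aligned}J(x,\theta)={}&r^{-2}\left\{\Phi(h(x+r\theta))+\Phi(h(x-r\theta))-2\Phi(h(x))\right\}\\&-\left\{\Phi(h(x)+\theta)+\Phi(h(x)-\theta)-2\Phi(h(x))\right\}.\end{aligned}$$
This function is odd in $x$ and even in $\theta$. Each argument of $\Phi$ is a polynomial in $(x,\theta)$ that equals $x$ at $\theta=0$. So each Taylor coefficient of $J$ in $\theta$ is $\phi$ times an odd polynomial. Expanding the second differences gives
$$J=\sum_{j\ge1}\frac{2\theta^{2j}}{(2j)!}\left\{r^{2j-2}(\Phi\circ h)^{(2j)}-\Phi^{(2j)}\circ h\right\}.$$
The coefficient of $\theta^2$ vanishes. For $1\le k\le N$, the coefficient of $\theta^{2k+2}$ is
$$(\phi p_k)''-\phi''p_k+\phi q_k=\phi\,(p_k''-2xp_k'+q_k),$$
where $q_k$ is an odd polynomial determined by $p_1,\dots,p_{k-1}$.

The map $p\mapsto p''-2xp'$ sends $x^j$ to $j(j-1)x^{j-2}-2jx^j$, so it is a bijection of the odd polynomials. We can therefore choose $p_1,\dots,p_N$ successively so that all Taylor coefficients of $J$ of order below $2N+4$ vanish.

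Let $\omega=\ln(1/\theta)$. All derivatives of $\Phi$ are bounded, so $\partial_\theta^{2N+4}\partial_xJ$ is bounded by a polynomial in $|x|$, uniformly for $|\theta|\le1$. Taylor's formula yields
$$\int_{-\omega}^0|\partial_xJ(x,\theta)|\,dx=O(\theta^{2N+4}\omega^C)=O(\theta^N).\tag{10}$$

*Step 2: the noise.* Let $\chi$ be smooth and even, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. Set
$$\tilde h(x)=x+\chi(x/\omega)(h(x)-x),\qquad F=\Phi\circ\tilde h.$$
The function $\tilde h(x)-x$ is odd and vanishes for $|x|>3\omega$. It is uniformly $O(\theta)$, as are its first three derivatives. So $F$ is a noise for small $\theta$, and
$$(\ln F')''=-\tilde h'^2-\tilde h\tilde h''+(\ln\tilde h')''=-1+o(1)$$
uniformly. Its density is thus log-concave. Moreover, $2F(r\theta/2)-1\sim r\theta\phi(0)$.

*Step 3: total variation.* By (6) and $\pi_1'=\pi_1/r^2$, the two distribution functions differ by $\pi_1J(x,\theta)$ at the point $2F(x)$, for $-\omega\le x\le0$. By (10), the difference of the two measures has total variation $O(\theta^N)$ on $[2F(-\omega),1]$. Each measure gives mass $O(\Phi(-\omega/2))=O(\theta^N)$ to the remaining interval. ∎

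## References

- J. Awan and S. Vadhan. Canonical noise distributions and private hypothesis tests. *Ann. Statist.*, 51, 2023.
- Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B*, 57, 1995.
- L. Bordes, S. Mottelet, and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. *Ann. Statist.*, 34, 2006.
- O. M. Braun and Y. S. Kivshar. *The Frenkel–Kontorova Model*. Springer, 2004.
- C. Butucea and P. Vandekerkhove. Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.*, 41, 2014.
- S. Chatterjee, P. Diaconis, and A. Sly. Random graphs with a given degree sequence. *Ann. Appl. Probab.*, 21, 2011.
- Z. Chi. On the performance of FDR control: constraints and a partial solution. *Ann. Statist.*, 35, 2007.
- G. Elliott, N. Kudrin, and K. Wüthrich. Detecting p-hacking. *Econometrica*, 90, 2022.
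- E. Fontich and C. Simó. The splitting of separatrices for analytic diffeomorphisms. *Ergodic Theory Dynam. Systems*, 10, 1990.
- Z. Gao and E. Roquain. On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984, 2026.
- C. R. Genovese and L. Wasserman. A stochastic process approach to false discovery control. *Ann. Statist.*, 32, 2004.
- S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Ann. Probab.*, 19, 1991.
- D. R. Hunter, S. Wang, and T. P. Hettmansperger. Inference for mixtures of symmetric distributions. *Ann. Statist.*, 35, 2007.
- J. Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. Ser. B*, 70, 2008.
- M. Koren. Extreme degree sequences of simple graphs. *J. Combin. Theory Ser. B*, 15, 1973.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.
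- P. Neuvial. Intrinsic bounds and false discovery rate control in multiple testing problems. hal-00460677v1, 2010.
- P. Neuvial. Asymptotic results on adaptive false discovery rate controlling procedures based on kernel estimators. *J. Mach. Learn. Res.*, 14, 2013.
- V. H. Nguyen and C. Matias. On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Statist.*, 41, 2014.
- R. K. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. Ser. B*, 78, 2016.
- S. Pounds and C. Cheng. Robust estimation of the false discovery rate. *Bioinformatics*, 22, 2006.
- J. D. Storey. A direct approach to false discovery rates. *J. R. Stat. Soc. Ser. B*, 64, 2002.
- W. Sun and T. T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.*, 102, 2007.
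- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- F. Yang and K. H. Yang. Multidimensional monotonicity and economic applications. Cowles Foundation discussion paper, 2025.
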